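# The Limits of Divide-and-Conquer Determinization of Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Turrini, Feng, Vardi and Zhang determinize a Büchi automaton by treating its strongly connected components (SCCs) separately and taking the product of the results. We ask whether this product is needed.

We prove a direct product theorem for ω-regular languages over disjoint alphabets, all but at most one of which are *resettable* (for instance, prefix-independent and of measure zero). The least number of states of a deterministic Emerson-Lei automaton for their interleaved union is exactly the product of the least numbers for the parts. The same holds for Rabin automata.

We then compute the worst-case cost of determinization from the sizes and types of the SCCs, over unrestricted alphabets and not counting an always-active initial state. Accepting SCCs that are not inherently weak contribute a product, with factor $\lfloor e\,d!\rfloor$ for a deterministic SCC with $d$ states. Accepting inherently weak SCCs contribute a sum. The formula is exact if there is at most one of the latter or each has at least three states. Otherwise it is correct up to a factor equal to their number.

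Without resettability the product can be far from optimal. For all $k\ge2$ and $\varepsilon>0$, some deterministic SCC needs at least $k$ states on its own, while $m$ independent copies need only $O((2+\varepsilon)^m)$ states under Emerson-Lei acceptance. For prefix-independent languages the base 2 cannot be lowered.

## 1 Introduction

Nondeterministic Büchi automata (NBAs) are a standard representation of ω-regular properties, but probabilistic model checking and reactive synthesis usually need a deterministic automaton. The cost of the translation has mostly been studied as a function of the number $n$ of input states. Safra [16] showed that $2^{O(n\log n)}$ states suffice. For Rabin acceptance, Schewe's upper bound of roughly $(1.65n)^n$ [17] is matched by a lower bound of Colcombet and Zdanowski [5]. Yan [18] proved a lower bound of $\Omega((0.76n)^n)$ that also covers Muller acceptance.

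Li, Turrini, Feng, Vardi and Zhang [10] obtained a bound that reflects the structure of the input. They divide its SCCs into inherently weak ones (IWCs), deterministic accepting ones (DACs) and nondeterministic accepting ones (NACs), determinize these parts independently, and take the product. Suppose the IWCs have $w$ states in total, the DACs have sizes $d_i$, and the NACs have sizes $n_j$. Their deterministic Emerson-Lei automaton (DELA) then has at most

$$3^{w}\cdot\prod_i 3\,d_i!\cdot\prod_j 2\,(n_j!)^2 \tag{1}$$

states, and it can be turned into a deterministic Rabin automaton (DRA) of the same size.

One could improve (1) by finding smaller automata for the single SCCs, or by letting different SCCs share states. Lower bounds in terms of $n$ say little about the second option. For finite words, a Myhill–Nerode argument would settle it. For infinite words that argument is unavailable: all states of a minimal automaton may accept the same language, and minimization encodes graph coloring [3]. In this paper we give a condition under which no sharing is possible, and we show how much can be saved when the condition fails.

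**Contributions.** First, we prove a *direct product theorem* (Theorem 1). For languages over disjoint alphabets, all but at most one of them resettable, the product of minimal automata is a minimal automaton for the interleaved union. This holds for DELAs and for DRAs, and for every such tuple of languages.

Second, we replace (1) by a formula that is attained over unrestricted alphabets (Theorem 2). The products over DACs and NACs are necessary, and the DAC construction of [10] cannot be improved by a single state in the worst case. The factor $3^w$, in contrast, is exponentially too large when the accepting IWCs are small. Our formula does not count an always-active initial state. It is exact if there is at most one accepting IWC or each has at least three states, and otherwise it is tight up to the number of accepting IWCs.

Third, we show that resettability cannot be dropped. One DAC may need arbitrarily many states while $m$ independent copies have a DELA with $O((2+\varepsilon)^m)$ states. On the other hand, $m$ independent prefix-independent languages that each need two states always need $2^m$ states together (Theorem 3).

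Finally, we give an example in which the product is almost quadratically too large even for Büchi and Rabin acceptance (Theorem 4).

The main text gives the constructions and proof ideas. Complete proofs are in Appendix A.

## 2 Preliminaries

Acceptance is on transitions throughout. A *DELA* is a complete deterministic transition system with an initial state, a set of colors on each transition, and a positive Boolean formula over atoms $\mathsf{Inf}(x)$ and $\mathsf{Fin}(x)$. It accepts a word if the colors seen infinitely often satisfy the formula. It is a *DRA* if the formula is a disjunction of terms $\mathsf{Fin}(x)\wedge\mathsf{Inf}(y)$, and a *DBA* if the formula is a single atom $\mathsf{Inf}(x)$. We write $q\cdot u$ for the state reached from $q$ on the word $u$.

Each transition may have its own color, so a DELA can express any condition on the set of transitions taken infinitely often. Our lower bounds for DELAs use only the converse: *two runs that take the same transitions infinitely often are both accepting or both rejecting.*

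For an ω-regular language $L$, let $\mathsf{el}(L)$ and $\mathsf{ra}(L)$ be the least numbers of states of a DELA and of a DRA for $L$. The symbol $s$ stands for either measure, and $s(\mathcal A)$ means $s(L(\mathcal A))$. We count states only. A language is *prefix-independent* if adding or removing a finite prefix never changes membership.

NBAs have one initial state $\iota$ and need not be complete. Following [10], an SCC is an *IWC* if all of its cycles contain an accepting transition (an accepting IWC) or none does (a nonaccepting IWC). Any other SCC is a *DAC* if each of its states has at most one successor inside it on each letter, and a *NAC* otherwise. An *elevator automaton* [9] is an NBA without NACs. An SCC of a finite graph is *bottom* if no edge leaves it. Every vertex reaches a bottom SCC.

The state $\iota$ is a *source* if it has a nonaccepting self-loop on every letter and no other incoming transition. A *module* is an NBA with a source.

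**Definition 1.** Let $L_i\subseteq\Sigma_i^\omega$ for $1\le i\le m$, with pairwise disjoint alphabets. The *interleaved union* $L_1\parallel\dots\parallel L_m$ consists of the infinite words over $\bigcup_i\Sigma_i$ whose projection to some $\Sigma_i$ is infinite and belongs to $L_i$. We write $L^{\parallel m}$ when all $L_i$ are renamed copies of $L$.

This operation is associative and commutative. It models SCCs that react to unrelated events. The *parallel composition* of modules over disjoint alphabets identifies their sources and gives every other state a nonaccepting self-loop on each letter of the other modules. It recognizes the interleaved union of their languages, and it keeps DACs as DACs and NACs as NACs.

**Definition 2.** A language $L\subseteq\Sigma^\omega$ is *resettable* if:

- **(R1)** for every $u\in\Sigma^*$ there is $v\in\Sigma^*$ such that, for all $w\in\Sigma^\omega$, we have $uvw\in L$ if and only if $w\in L$;
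- **(R2)** there is a nonempty word $z$ such that no word with infinitely many occurrences of $z$ belongs to $L$.

The next proposition gives two ways to meet this condition. Its second part is the folklore zero-one law.

**Proposition 1.** (1) If some nonempty word labels no path of a module that ends outside the source, then the language of the module is resettable. (2) If $L$ is ω-regular and prefix-independent, then $L$ or its complement is resettable. Moreover, $L$ is resettable if and only if it has measure zero under the uniform distribution.

## 3 Determinization Costs of SCCs

We first find the worst-case cost of each type of SCC. We use full automata in the sense of Yan [18], extended so that runs can enter at any time.

Let $C$ be a finite set. A *letter over $C$* is a triple $(R,F,E)$ with $F\subseteq R\subseteq C\times C$ and $E\subseteq C$. On this letter, the source moves to $\{\iota\}\cup E$ by nonaccepting transitions. The transitions inside $C$ are the pairs in $R$, and the accepting ones are those in $F$. This defines three *full modules*:

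- $\mathcal W_{\vec c}$, where $C=C_1\uplus\dots\uplus C_t$ with $|C_l|=c_l\ge1$, has the letters with $F=R\subseteq\bigcup_l C_l\times C_l$.
- $\mathcal D_d$, where $|C|=d$, has the letters in which $R$ is a partial function.
- $\mathcal N_n$, where $|C|=n$, has all letters.

The letter $(\emptyset,\emptyset,\emptyset)$ shows that all three have resettable languages. For $x\in C$, all three also contain the letter $\kappa_x=(\{(x,x)\},\{(x,x)\},\emptyset)$.

Let $\mathcal E$ be a DELA for a full module, with all states reachable. The word $u\kappa_x^\omega$ is accepted exactly when the module can reach $x$ on $u$. Hence each state $q$ of $\mathcal E$ determines the set $S(q)\subseteq C$ of currently reached states.

The *tracking graph* of $\mathcal E$ has the vertices $(q,O)$ with $\emptyset\ne O\subseteq S(q)$. For each letter $a=(R,F,E)$ with $R(O)\neq\emptyset$, it has an $a$-labelled edge from $(q,O)$ to $(q\cdot a,R(O))$.

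**Lemma 1.** If $(q,O)$ and $(q,O')$ lie in the same bottom SCC of the tracking graph, then $O=O'$.

The idea is that two different sets would give four loops at $q$. Taken in one order, these loops keep a run alive. Taken in another order, they kill every run outside the source.

### 3.1 The Cost of IWCs

Put $c=\sum_l c_l$, and define

$$\beta_l=(3/2)^{c_l}-1,\qquad \mathsf w(\vec c)=1+2^{c}\sum_{l=1}^t\beta_l .$$

**Lemma 2.** Let $t\ge1$. (1) $s(\mathcal W_{\vec c})\le\mathsf w(\vec c)$. (2) Equality holds if $t=1$ or all $c_l\ge3$. In every case $s(\mathcal W_{\vec c})\ge\mathsf w(\vec c)/t$.

For the upper bound, the breakpoint construction [15] inspects one IWC at a time. For the lower bound, Lemma 1 gives each IWC a set of states that records its breakpoint set. If several of these sets overlap, their intersection must record all the corresponding breakpoint sets at once. When all $c_l\ge3$, this costs at least as much as keeping them apart.

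### 3.2 The Cost of DACs

Let $a_d=\sum_{k=0}^d d!/k!$ be the number of repetition-free sequences over a set of size $d$. Then $a_0=1$ and $a_d=1+d\,a_{d-1}$, and $a_d=\lfloor e\,d!\rfloor$ for $d\ge1$.

**Lemma 3.** (1) $s(\mathcal D_d)\le a_d$. (2) $s(\mathcal D_d)\ge a_d$.

Statement (1) is the construction of [10]. For (2), Lemma 1 gives $d$ disjoint sets of states, one for each position of a tracked run. Each set contains a DELA for $\mathcal D_{d-1}$.

### 3.3 The Cost of NACs

Our results do not depend on the numerical cost of a NAC, so we simply write $\nu_s(n)=s(\mathcal N_n)$. Let $\det_s(n)$ be the largest value of $s(\mathcal A)$ over all NBAs with $n$ states.

**Lemma 4.** $\det_s(n)\le\nu_s(n)\le\det_s(n+1)$.

In particular, $\nu_{\mathsf{ra}}(n)$ grows roughly like $(1.65n)^n$, by [5,17].

## 4 Determinization Costs of NBAs

We now show that the costs of independent parts multiply. Consider a DELA over $\Sigma\uplus\Gamma$ with all states reachable. Its *blocks* are the bottom SCCs of the graph formed by its $\Sigma$-transitions.

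**Lemma 5.** Let $K\subseteq\Sigma^\omega$ be resettable and let $L\subseteq\Gamma^\omega$. Let $\mathcal E$ be a DELA over $\Sigma\uplus\Gamma$ with all states reachable.

1. If $\mathcal E$ agrees with $K\parallel L$ on the words whose two projections are both infinite, then $L$ has a DELA with one state per block and the acceptance formula of $\mathcal E$.
2. If $\mathcal E$ agrees with $K\parallel L$ on the words with finitely many $\Gamma$-letters, then each block, with a suitable initial state, is a DELA for $K$.

For (1), we insert after each $\Gamma$-letter a $\Sigma$-word that steers $\mathcal E$ to a chosen representative of some block. By (R2), these insertions can be made so that they never cause acceptance through $K$. Since the blocks are disjoint, the lemma gives $|\mathcal E|\ge \mathsf{el}(K)\,\mathsf{el}(L)$ when both hypotheses hold.

**Theorem 1 (direct product).** Let $L_1,\dots,L_m$ be ω-regular languages over pairwise disjoint alphabets, all but at most one of which are resettable. For $s\in\{\mathsf{el},\mathsf{ra}\}$,

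$$s(L_1\parallel\dots\parallel L_m)=\prod_{i=1}^m s(L_i).$$

For a parallel composition of resettable modules, divide-and-conquer with minimal local automata is therefore optimal on every instance. No global construction or later minimization can remove a state.

To pass to arbitrary NBAs, define the *profile* of an NBA as $\Pi=(r;\vec c;\vec d;\vec n)$. Here $r$ is the number of states in nonaccepting IWCs, not counting the source if there is one. The vectors $\vec c$, $\vec d$ and $\vec n$ list the sizes of the accepting IWCs, the DACs and the NACs. Let $t$ be the length of $\vec c$, so that $\mathsf w(\vec c)=1$ when $t=0$. Every NAC has at least two states. Put

$$U_s(\Pi)=2^r\cdot\mathsf w(\vec c)\cdot\prod_i\lfloor e\,d_i!\rfloor\cdot\prod_j\nu_s(n_j).$$

**Theorem 2.** Let $\Pi$ be a profile with at least one accepting SCC, and let $s\in\{\mathsf{el},\mathsf{ra}\}$.

1. Every NBA $\mathcal A$ with profile $\Pi$ satisfies $s(\mathcal A)\le U_s(\Pi)$.
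2. If $t\le1$ or all $c_l\ge3$, some module $\mathcal A$ with profile $\Pi$ satisfies $s(\mathcal A)=U_s(\Pi)$. Otherwise, some module with profile $\Pi$ satisfies $s(\mathcal A)\ge U_s(\Pi)/t$.

The witnesses in (2) have exponentially large alphabets.

As an example, take a source, two accepting IWCs with three states each, and one DAC with two states. Without charging for the source, (1) gives $3^6\cdot6=4374$. The true worst case is $305\cdot5=1525$. The difference grows exponentially: if all SCCs of an $n$-state NBA are IWCs with at most $k$ states, then $2^n(1+n(3/2)^k)$ states suffice in place of $3^n$.

**Corollary 1.** For $s\in\{\mathsf{el},\mathsf{ra}\}$, the largest value of $s(\mathcal A)$ over elevator automata with $n$ states in total, over unrestricted alphabets, is $(e+o(1))\,(n-1)!$.

This is a factor of order $n$ below the bound $\Theta(n!)$ stated in [10, Corollary 1], and it holds for every Emerson-Lei condition.

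## 5 Sharing States among SCCs

We now turn to SCCs whose languages are not resettable. Here one controller can serve all of them. A *tester* is a complete deterministic transition system in which some transitions are marked as *alarms*.

**Lemma 6.** Let $L\subseteq\Sigma^\omega$ be prefix-independent. Let $M\subseteq L$ be a language in which membership depends only on the set of letters that occur infinitely often. Let $T_1,\dots,T_n$ be testers on a common set of $k$ states. Suppose that, for some integers $g\ge1$ and $\tau\ge0$:

- **(a)** on every word of $L\setminus M$, every tester raises infinitely many alarms from every state;
- **(b)** every word outside $L$ has at least $g$ *good* testers, each of which raises at most $\tau$ alarms on every sufficiently late suffix, from every state.

Then $L^{\parallel m}$ has a DELA with at most $\lceil nm\,(n/g)^m\rceil\,(m\tau+1)\,k^m$ states. If $M=\emptyset$, it has a DBA of this size.

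The controller assigns a tester to each copy and changes the assignment after $m\tau+1$ alarms in total. It pays once for a counter and once for a short list of assignments.

The examples below are prefix-independent DBA languages that are neither empty nor universal. A reachable bottom SCC of a DBA for such a language recognizes it from every state and is a DAC. Adding a source that enters this DAC on every letter gives a module for the language. So in both examples, $L^{\parallel m}$ is the language of an NBA made of a source and $m$ DACs.

### 5.1 An Unbounded Gap

Let $G$ be the Kneser graph whose vertices are the $r$-element subsets of $\{1,\dots,2r+j\}$, with disjoint sets adjacent. For each vertex $A$ there is a *free* letter $A^{\mathrm f}$ and a *strict* letter $A^{\mathrm s}$, both with *value* $A$. A *clash* is a pair of consecutive letters with the same value, the second of which is strict.

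The language $L_G$ contains a word if the word has infinitely many clashes, or if the values occurring infinitely often are not contained in any edge of $G$.

**Theorem 3.**

1. Let $L_1,\dots,L_m$ be prefix-independent ω-regular languages over pairwise disjoint alphabets, with $\mathsf{el}(L_i)\ge2$ for all $i$. Then $\mathsf{el}(L_1\parallel\dots\parallel L_m)\ge2^m$.
2. For all $k\ge2$ and $\varepsilon>0$, there is a prefix-independent DBA language $L$ with $\mathsf{el}(L)\ge k$ and $\mathsf{el}(L^{\parallel m})=O((2+\varepsilon)^m)$ as $m\to\infty$.

Statement (2) uses $L_G$. A DELA for one copy must color $G$ properly, which takes many colors by Lovász's theorem [14]. With many copies it suffices to remember one bit per copy, namely whether the last value contains a chosen element. A random element separates the endpoints of a given edge with probability close to 1.

### 5.2 A Gap for Büchi and Rabin Acceptance

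Consider two wheels, each with $n$ cells and a fixed pointer. For $h\in\{1,2\}$, the letter $\rho_h$ turns wheel $h$ by one cell, and the letter $\mu_h$ marks the cell under its pointer. Let $L_n$ consist of the words that mark each of the $2n$ cells infinitely often.

**Theorem 4.** Let $n$ be prime. The language $L_n$ is a prefix-independent DBA language over four letters such that:

1. $\mathsf{el}(L_n)\ge n(n-1)/2$;
2. $L_n^{\parallel m}$ has a DBA with at most $2m^2n\,(2n)^m$ states.

An automaton for one copy needs both the position of a wheel and a counter. With many copies the counter can be shared, so the cost per copy falls from order $n^2$ to at most $2n$.

## 6 Related Work

The closest work is [10], whose composition scheme and DAC construction we use in our upper bounds. Ordering the runs of a deterministic part goes back at least to Esparza et al. [6]. Löding and Pirogov [12] gave an earlier SCC-based construction with one global ranking. They also shrink deterministic automata by keeping only bottom SCCs, an observation related to Lemma 5(2).

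Havlena et al. [8] adapted the approach of [10] to complementation, where they schedule SCCs in round-robin order. This line continues in [1]. As we recall, the tool accompanying [12] can also cycle through accepting SCCs, and we claim no novelty for the idea behind Lemma 2(1). The optimality of the $3^n$ breakpoint bound as a function of $n$ was studied by Boker, Kupferman and Rosenberg [2].

The lower bounds in [5,11,18] are stated in terms of the total number of states. From Yan [18] we take full automata, and the idea of changing a run without changing what it visits infinitely often. Casares [3] relates minimal Rabin automata to chromatic numbers. Casares and Ohlmann [4] prove a product *upper* bound for the memory needed in games whose objective is a union. We know of no earlier direct product theorem for minimal deterministic ω-automata, and of no earlier matching bounds for prescribed SCC sizes and types.

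Sharing a choice of hash functions among many instances is an idea from amortized communication complexity [7]. The list of assignments in Lemma 6 comes from the standard rounding of fractional covers (see [13]).

## 7 Conclusion and Future Work

The product in divide-and-conquer determinization is exactly optimal for independent resettable parts, and hence for DACs and NACs in the worst case. Accepting IWCs need only a sum. For parts that cannot be reset, the optimal cost per SCC can be close to 2 even when each SCC is arbitrarily expensive on its own.

Three questions remain open. We do not know whether the gap of Theorem 4 can be made superpolynomial for Rabin acceptance. We have not determined the exact value in Theorem 2 when there are several accepting IWCs and some have fewer than three states. Finally, Lemma 5 preserves the acceptance formula, so the product is also a lower bound for parity automata, but we have no exact counterpart of Theorem 1 for them.

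## References

1. O. Alexaj, V. Havlena, O. Lengál, Y. Li, N. Mazzocchi. Complementing Emerson-Lei elevator automata. arXiv:2606.26768, 2026.
2. U. Boker, O. Kupferman, A. Rosenberg. Alternation removal in Büchi automata. ICALP 2010.
3. A. Casares. On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions. CSL 2022.
4. A. Casares, P. Ohlmann. The memory of ω-regular and BC($\Sigma^0_2$) objectives. arXiv:2502.05840, 2025.
5. T. Colcombet, K. Zdanowski. A tight lower bound for determinization of transition labeled Büchi automata. ICALP 2009.
6. J. Esparza, J. Křetínský, J.-F. Raskin, S. Sickert. From LTL and limit-deterministic Büchi automata to deterministic parity automata. TACAS 2017.
7. T. Feder, E. Kushilevitz, M. Naor, N. Nisan. Amortized communication complexity. SIAM J. Comput. 24(4), 1995.
8. V. Havlena, O. Lengál, Y. Li, B. Šmahlíková, A. Turrini. Modular mix-and-match complementation of Büchi automata. TACAS 2023.
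9. V. Havlena, O. Lengál, B. Šmahlíková. Sky is not the limit: tighter rank bounds for elevator automata in Büchi automata complementation. TACAS 2022.
10. Y. Li, A. Turrini, W. Feng, M. Y. Vardi, L. Zhang. Divide-and-conquer determinization of Büchi automata based on SCC decomposition. CAV 2022. arXiv:2206.13739.
11. C. Löding. Optimal bounds for transformations of ω-automata. FSTTCS 1999.
12. C. Löding, A. Pirogov. New optimizations and heuristics for determinization of Büchi automata. ATVA 2019.
13. L. Lovász. On the ratio of optimal integral and fractional covers. Discrete Math. 13, 1975.
14. L. Lovász. Kneser's conjecture, chromatic number, and homotopy. J. Combin. Theory Ser. A 25, 1978.
15. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. Theoret. Comput. Sci. 32, 1984.
16. S. Safra. On the complexity of ω-automata. FOCS 1988.
17. S. Schewe. Tighter bounds for the determinisation of Büchi automata. FoSSaCS 2009.
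18. Q. Yan. Lower bounds for complementation of ω-automata via the full automata technique. Log. Methods Comput. Sci. 4(1), 2008.

## A Formal Proofs of the Theorems

In all lower bounds we first remove the unreachable states of the given DELA. Since every DRA is a DELA, a lower bound on $\mathsf{el}$ also holds for $\mathsf{ra}$.

### A.1 Proof of Proposition 1

**Statement (1): modules.** Let $z$ be the given word. After any word $uz$, the set of reached states is $\{\iota\}$, which gives (R1). An accepting run leaves the source and never returns. From then on it cannot read $z$, which gives (R2).

**Statement (2): prefix-independent languages.** Condition (R1) holds with $v$ empty, for $L$ and for its complement. Every reachable state of a DELA for $L$ accepts $L$, so we may restrict the DELA to a reachable bottom SCC.

There is a word $z$ that traverses all transitions from every start state. To build it, treat the start states in turn. For each one, append a word that traverses all transitions from the state to which the word built so far leads it.

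All words with infinitely many occurrences of $z$ take every transition infinitely often. So they are all rejected or all accepted, and (R2) holds for $L$ or for its complement. For any fixed $z$, a random word almost surely has infinitely many occurrences of $z$. Hence (R2) implies measure zero, and the last claim follows. ∎

### A.2 Proof of Lemma 1

Let $B$ be the bottom SCC, and suppose $O\ne O'$. By symmetry we may choose $y\in O'\setminus O$. Choose also $x\in O$.

The letter $\kappa_x$ labels an edge from $(q,O)$, and $\kappa_y$ labels an edge from $(q,O')$. Since $B$ is bottom, it contains walks with the following labels:

- $u$, from $(q,O)$ to itself, beginning with $\kappa_x$;
- $v$, from $(q,O')$ to itself, beginning with $\kappa_y$;
- $p$, from $(q,O)$ to $(q,O')$, and $p'$, from $(q,O')$ to $(q,O)$.

All four words label loops at $q$ in $\mathcal E$. So from $q$, the words $(upvp')^\omega$ and $(uvpp')^\omega$ take the same transitions infinitely often.

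The first word labels an infinite walk in the tracking graph. By König's lemma, it labels an infinite path in $C$ starting in $O\subseteq S(q)$. This path takes an accepting transition at every $\kappa_x$, so the word is accepted from $q$.

A path in $C$ labelled $u$ must start at $x$, and hence it ends in $O$. Since $y\notin O$, it cannot continue with $\kappa_y$. Thus no path in $C$ is labelled $uv$, and the second word is rejected from $q$. This is a contradiction. ∎

### A.3 Proof of Lemma 2

**Statement (1): upper bound.** The states are the initial state $(\emptyset,\emptyset)$ and the pairs $(P,O)$ with $P\subseteq C$ and $\emptyset\neq O\subseteq P\cap C_l$ for some $l$. Their number is

$$1+\sum_l2^{c-c_l}(3^{c_l}-2^{c_l})=\mathsf w(\vec c).$$

On the letter $(R,R,E)$, set $P'=R(P)\cup E$. If $R(O)\ne\emptyset$, set $O'=R(O)$. Otherwise the transition is a *breakpoint*. In that case, let $l$ be the index with $O\subseteq C_l$, taking $l=t$ if $O=\emptyset$. Let $O'$ be the first nonempty set among

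$$P'\cap C_{l+1},\ \dots,\ P'\cap C_t,\ P'\cap C_1,\ \dots,\ P'\cap C_l,$$

or $\emptyset$ if there is none. Accept if there are finitely many breakpoints. This is a Rabin condition with one pair.

If there are finitely many breakpoints, König's lemma gives a run that stays in $C$, and this run is accepting. Conversely, suppose a run stays in $C_l$ from some time on. Then $P\cap C_l$ is never empty again. After at most $t$ further breakpoints the set $O$ contains the run, and no later breakpoint occurs.

**Statement (2): lower bound.** For each $l$, the vertices $(q,O)$ with $O\subseteq C_l$ form a nonempty part of the tracking graph that no edge leaves. Choose a bottom SCC $B_l$ in this part, and let $Q_l$ be the set of states occurring in $B_l$. By Lemma 1, each $q\in Q_l$ has a unique set $O_l(q)$ with $(q,O_l(q))\in B_l$. The initial state belongs to no $Q_l$, because its set $S$ is empty.

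Let $J\ne\emptyset$ be a set of indices such that $Q_J=\bigcap_{l\in J}Q_l$ contains a state $q$. Choose any $P\subseteq C$, and any nonempty sets $O'_l\subseteq P\cap C_l$ for $l\in J$. Put $R=\bigcup_{l\in J}O_l(q)\times O'_l$. The letter $(R,R,P)$ leads from $q$ to a state $q'\in Q_J$ with $S(q')=P$ and $O_l(q')=O'_l$ for all $l\in J$. Different choices give different states, so

$$|Q_J|\ \ge\ 2^c\prod_{l\in J}\beta_l. \tag{2}$$

Taking $J=\{l\}$ gives $|\mathcal E|\ge1+2^c\max_l\beta_l\ge\mathsf w(\vec c)/t$. This also proves equality for $t=1$.

Now suppose all $c_l\ge3$, so that all $\beta_l\ge2$. Let $\mathcal J$ be the family of inclusion-maximal sets $J$ with $Q_J\ne\emptyset$. This family covers $\{1,\dots,t\}$. By maximality, the sets $Q_J$ for $J\in\mathcal J$ are pairwise disjoint. A product of numbers that are each at least 2 is at least their sum. Hence (2) gives

$$|\mathcal E|\ge1+2^c\sum_{J\in\mathcal J}\sum_{l\in J}\beta_l\ge\mathsf w(\vec c).$$

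This proves the lemma. ∎

### A.4 Proof of Lemma 3

**Statement (1): upper bound.** For a DAC $D$, Section 3.2 and Lemma 2 of [10] give a deterministic parity construction that accepts exactly when some accepting run eventually stays in $D$. Its states are the repetition-free sequences over $D$, which list the reached states by time of entry. In $\mathcal D_d$, the successor depends only on the sequence and the letter. A parity condition can be written as a Rabin condition on the same transition system, so $a_d$ states suffice.

**Statement (2): lower bound.** We use induction on $d$. The case $d=0$ is trivial.

For $d\ge1$, choose a bottom SCC $B$ of the tracking graph that is reachable from a vertex with a singleton tracked set. All relations $R$ are partial functions, so every tracked set in $B$ is a singleton. For $x\in C$, let $Q_x=\{q:(q,\{x\})\in B\}$. By Lemma 1 these sets are pairwise disjoint, and none contains the initial state.

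From any vertex $(q,\{y\})$ of $B$, the letter $(\{(y,x)\},\emptyset,\emptyset)$ leads to a state $q_x\in Q_x$ with $S(q_x)=\{x\}$.

Regard $\mathcal D_{d-1}$ as a module over $C\setminus\{x\}$. For each of its letters $b=(R,F,E)$, put $\hat b=(R\cup\{(x,x)\},F,E)$. The set $Q_x$ is closed under these letters. While they are read, the run at $x$ stays there without accepting, and no other run visits $x$. Hence $\hat b_1\hat b_2\cdots$ is accepted from $q_x$ exactly when $\mathcal D_{d-1}$ accepts $b_1b_2\cdots$.

So $Q_x$ carries a DELA for $\mathcal D_{d-1}$, and $|Q_x|\ge a_{d-1}$ by induction. Therefore $|\mathcal E|\ge1+d\,a_{d-1}=a_d$. ∎

### A.5 Proof of Lemma 4

The module $\mathcal N_n$ has $n+1$ states, which gives the second inequality.

For the first, take an NBA with state set $C$ and initial state $q_0$. Let $R_a$ be its transitions on the letter $a$, and let $F_a$ be the accepting ones. Start a minimal automaton for $\mathcal N_n$ in the state reached on $(\emptyset,\emptyset,\{q_0\})$, and read each $a$ as $(R_a,F_a,\emptyset)$. The result is equivalent to the NBA. ∎

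### A.6 Proof of Lemma 5

**Statement (1): the number of blocks.** Choose one representative state in each block. Let $z$ be the word given by (R2) for $K$. For every state $p$, fix a word $x_p\in z\Sigma^*$ that leads from $p$ to a representative. Such a word exists because $p\cdot z$ reaches some block by $\Sigma$-transitions, and that block is strongly connected.

Define a DELA $\mathcal E'$ over $\Gamma$ whose states are the representatives. Its initial state is $q_0\cdot x_{q_0}$, where $q_0$ is the initial state of $\mathcal E$. Its transition from $q$ on $b\in\Gamma$ follows the path of $\mathcal E$ from $q$ labelled $b\,x_{q\cdot b}$, and it carries all colors on that path. The acceptance formula is unchanged.

The run of $\mathcal E'$ on $w\in\Gamma^\omega$ expands to a run of $\mathcal E$ on a word $w'$, and the two runs see the same colors infinitely often. The $\Gamma$-projection of $w'$ is $w$. Its $\Sigma$-projection has infinitely many occurrences of $z$, so it lies outside $K$. Thus $\mathcal E$ accepts $w'$ if and only if $w\in L$, and $\mathcal E'$ recognizes $L$.

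**Statement (2): the size of a block.** Let $u$ lead from the initial state into a block $B$, and let $u_\Sigma$ be its $\Sigma$-projection. By (R1), choose $v\in\Sigma^*$ such that $u_\Sigma vw\in K$ if and only if $w\in K$, for all $w\in\Sigma^\omega$. The state reached on $uv$ lies in $B$. From this state, a word $w\in\Sigma^\omega$ is accepted exactly when $w\in K$. Since $B$ is closed under $\Sigma$, it is a DELA for $K$. ∎

### A.7 Proof of Theorem 1

**Upper bound.** Take minimal automata for the $L_i$, with disjoint sets of colors and acceptance formulas $\alpha_i$. In their product, a letter of $\Sigma_i$ moves only component $i$ and emits the colors of that move.

For DELAs, also emit a fresh color $t_i$, and use the formula $\bigvee_i(\alpha_i\wedge\mathsf{Inf}(t_i))$. For DRAs, use $\bigvee_i\alpha_i$. Every Rabin pair contains an $\mathsf{Inf}$ atom, so a finite projection cannot satisfy it.

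**Lower bound.** Order the languages so that $L_1,\dots,L_{m-1}$ are resettable. Apply Lemma 5 to a minimal automaton for the interleaved union, with $K=L_1$ and $L=L_2\parallel\dots\parallel L_m$. Both statements of the lemma preserve the acceptance formula. So there are at least $s(L)$ blocks, each with at least $s(K)$ states. Blocks are disjoint, which gives $s(K\parallel L)\ge s(K)\,s(L)$. Induction on $m$ finishes the proof. ∎

### A.8 Proof of Theorem 2

**Statement (1): upper bound.** We follow the composition scheme of [10]. The *parts* of $\mathcal A$ are its DACs, its NACs, and, if $t\ge1$, the union of its accepting IWCs. For each part $C$, take a minimal automaton for the corresponding full module.

A macrostate consists of the states of these local automata, together with the set of reached states in nonaccepting IWCs. A source is always reached and need not be stored. So there are at most $U_s(\Pi)$ macrostates, by Lemmas 2 and 3. Each local state determines its set of reached states. Hence a macrostate determines a set $S$ of states of $\mathcal A$.

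Start the local automaton for $C$ in the state reached on $(\emptyset,\emptyset,\{\iota\}\cap C)$. On a letter $a$, feed it the letter $(R,F,E)$ defined as follows.

- $R$ consists of the $a$-transitions in $C$ that stay inside one SCC.
- $F$ consists of the accepting transitions in $R$. For the union of the IWCs, $F=R$.
- $E$ consists of the states of $C$ that have an $a$-predecessor in $S$ lying in a different SCC.

Update the stored set by the subset construction. By induction on the length of the input, $S$ is the set of states reached by $\mathcal A$.

The local automaton for $C$ therefore accepts exactly when some accepting run of $\mathcal A$ eventually stays in an SCC of $C$. Here we use that every run staying in an accepting IWC is accepting. Every accepting run eventually stays in an accepting SCC, so the disjunction of the local formulas, on disjoint colors, is correct. A disjunction of Rabin formulas is a Rabin formula.

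**Statement (2): lower bound.** We build the witness in three steps.

*DACs and NACs.* Let $\mathcal A_1$ be the parallel composition of the modules $\mathcal D_{d_i}$ and $\mathcal N_{n_j}$. If there are none, let it be a lone source over a one-letter alphabet. By Theorem 1 and Lemma 3,

$$s(\mathcal A_1)=\prod_i a_{d_i}\prod_j\nu_s(n_j).$$

*Accepting IWCs.* If $t=0$, put $\mathcal A_2=\mathcal A_1$. Otherwise, compose $\mathcal W_{\vec c}$ in parallel with $\mathcal A_1$, but make the added self-loops on the non-source states of $\mathcal W_{\vec c}$ accepting. Call the result $\mathcal A_2$. The sets $C_l$ remain accepting IWCs.

The change does not affect words with infinitely many letters of $\mathcal W_{\vec c}$. So both statements of Lemma 5 apply with $K=L(\mathcal W_{\vec c})$, and $s(\mathcal A_2)\ge s(\mathcal W_{\vec c})\,s(\mathcal A_1)$.

*Nonaccepting IWCs.* Let $\Gamma$ be the alphabet of $\mathcal A_2$, and fix a state $y$ in one of its accepting SCCs. Obtain $\mathcal A$ by adding a set $C_0$ of $r$ new states and two kinds of letters.

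- For $X\subseteq C_0$, the letter $\mathit{load}_X$ takes the source to $\{\iota\}\cup X$. It is a self-loop on every other state of $\mathcal A_2$, accepting exactly on the accepting IWCs.
- For $x\in C_0$, the letter $\mathit{probe}_x$ has only the self-loop on the source and a transition from $x$ to $y$.

The new states have no other outgoing transitions. Each is a nonaccepting IWC, so $\mathcal A$ has profile $\Pi$.

Take a minimal automaton for $\mathcal A$. Restrict it to $\Sigma\uplus\Gamma$, where $\Sigma$ consists of the letters $\mathit{load}_X$, and keep the reachable part. On words with both projections infinite, it agrees with $\emptyset\parallel L(\mathcal A_2)$. The empty language is resettable, so Lemma 5(1) gives at least $s(\mathcal A_2)$ blocks.

Let $q$ lie in a block. The unrestricted automaton accepts $\mathit{probe}_x\,\kappa_y^\omega$ from $q\cdot\mathit{load}_X$ exactly when $x\in X$. So the $2^r$ states $q\cdot\mathit{load}_X$ are distinct, and they all lie in that block.

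Thus $s(\mathcal A)\ge2^r s(\mathcal A_2)$. Lemma 2(2) and statement (1) give the claim. ∎

### A.9 Proof of Corollary 1

The elevator automaton $\mathcal D_{n-1}$ has $n$ states and needs $a_{n-1}=\lfloor e\,(n-1)!\rfloor$ states. For the upper bound, let $n\ge4$ and let $w$ be the number of states in IWCs.

*Every DAC has at most $n-2$ states.* The construction of Theorem 2(1) has at most $3^w\prod_i a_{d_i}$ states. Concatenating sequences over disjoint sets shows that $a_da_{d'}\le a_{d+d'}$.

If $w\ge2$, the bound is at most

$$e\,3^w(n-w)!\le e\max\{3^n,\ 9\,(n-2)!\}.$$

If $w\le1$, split the SCCs into two groups of total sizes $i$ and $n-i$, with $2\le i\le n-2$. The bound is then at most $3a_ia_{n-i}$. In both cases it is $O((n-2)!)$.

*Some DAC $D$ has at least $n-1$ states.* Use the automaton of Lemma 3(1) for $D$. There is at most one other state, and it contributes a factor of 2, recording whether it is reached.

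If $\iota\in D$, no run enters $D$ from outside. At most one state of $D$ is reached at a time, so only $O(n)$ macrostates are reachable.

If $\iota\notin D$, at most $a_{n-1}$ macrostates are used while $\iota$ is still reached. Afterwards no run enters $D$, and only finitely many deterministic runs remain. We then switch to the subset construction on $D$, and accept if these runs take infinitely many accepting transitions in total. This gives at most $a_{n-1}+2^{n-1}$ states. ∎

### A.10 Proof of Lemma 6

**The list of assignments.** A *box* is a set $G_1\times\dots\times G_m\subseteq\{1,\dots,n\}^m$ with all $|G_i|\ge g$. There are at most $2^{nm}$ boxes. Draw $N=\lceil nm(n/g)^m\rceil$ tuples independently and uniformly. They all miss a given box with probability at most $e^{-nm}<2^{-nm}$. So some list of $N$ tuples meets every box. Fix such a list.

**The automaton.** A state consists of a pointer into the list, a counter in $\{0,\dots,m\tau\}$, and one tester state for each copy. The initial state is arbitrary.

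Suppose the pointer selects $(h_1,\dots,h_m)$. A letter of copy $i$ updates the $i$-th tester state according to $T_{h_i}$. Each alarm increments the counter. When the counter would exceed $m\tau$, it returns to 0 and the pointer advances cyclically.

The automaton accepts if there are infinitely many alarms, or if some projection is infinite and lies in $M$. This condition depends only on the transitions taken infinitely often. For $M=\emptyset$ it is a Büchi condition.

**Correctness.** Suppose some projection lies in $L$. If it lies in $M$, the automaton accepts. Otherwise, assume there are finitely many alarms. Then the pointer is eventually constant, so one tester reads a suffix of that projection without alarms. This suffix lies in $L\setminus M$, contradicting (a).

Suppose no projection lies in $L$. Then none lies in $M$. Let $G_i$ be the set of good testers for projection $i$, or the set of all testers if that projection is finite. If there were infinitely many alarms, the pointer would enter a tuple of $G_1\times\dots\times G_m$ arbitrarily late. After a sufficiently late entry, each copy raises at most $\tau$ alarms while the pointer stays there. The pointer then never advances, a contradiction. So the automaton rejects. ∎

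### A.11 Proof of Theorem 3

**Statement (1): the lower bound $2^m$.** Since $\mathsf{el}(L_i)\ge2$, membership in $L_i$ is not determined by the set of letters occurring infinitely often. So some word in $L_i$ and some word outside it have the same such set. Restrict the alphabet of $L_i$ to this set. By prefix independence we still have $\mathsf{el}(L_i)\ge2$, and the restriction cannot increase the cost of the interleaved union.

By Theorem 1, each resettable $L_i$ contributes a factor of at least 2 and can be removed. By Proposition 1(2), we may therefore assume that each $L_i$ contains all words with infinitely many occurrences of some word $z_i$.

Call a finite word over the alphabet of $L_i$ *rich* if it contains every letter. Some word outside $L_i$ uses every letter infinitely often. By regularity and prefix independence, there is a rich $v$ with $v^\omega\notin L_i$. Let $F_i$ be the set of finite factors of all such words $v^\omega$.

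The set $F_i$ contains the empty word and every letter, but not $z_i$. Write a shortest word outside $F_i$ as $x_ib_i$, where $x_i\in F_i$ and $b_i$ is a letter. Choose a rich $v_i$ such that $v_i^\omega\notin L_i$ and $x_i$ occurs in $v_i^\omega$.

Index the positions of $v_i$ cyclically. Let $\alpha_i$ be a position just after an occurrence of $x_i$, and let $\gamma_i$ be a position holding $b_i$. These positions differ, because $x_ib_i\notin F_i$.

Let $\mathcal E$ recognize the interleaved union, which is prefix-independent. Form a graph with vertices $(q,\vec p)$, where $q$ is a state of $\mathcal E$ and $p_i$ is a position of $v_i$. For each $i$, there is an edge that reads the letter of $v_i$ at $p_i$ and advances $p_i$. Take a bottom SCC $B$. Every vector $\vec p$ occurs in $B$.

We claim that distinct vectors $\vec p,\vec p\,'\in\prod_i\{\alpha_i,\gamma_i\}$ never occur in $B$ with the same state $q$. This claim gives $2^m$ distinct states.

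Suppose they do, say with $p_i=\alpha_i$ and $p'_i=\gamma_i$. Let $u$ and $u'$ label closed walks through all edges of $B$, based at $(q,\vec p)$ and $(q,\vec p\,')$ respectively. After repeating $u$ if necessary, its $i$-th projection ends with $x_i$. The $i$-th projection of $u'$ begins with $b_i$.

From $q$, the words $u^\omega$ and $(uu')^\omega$ take the same transitions infinitely often. For every $j$, the $j$-th projection of $u^\omega$ is a suffix of $v_j^\omega$, so $u^\omega$ is rejected. The $i$-th projection of $(uu')^\omega$ is the infinite repetition of a rich word containing $x_ib_i$. Since $x_ib_i\notin F_i$, this projection belongs to $L_i$, and $(uu')^\omega$ is accepted. This contradiction proves the claim.

**Statement (2): the example.** Take $j=k^k$ and $r>j/\varepsilon$. The language $L_G$ is prefix-independent. It is the union of two DBA languages: the words with infinitely many clashes, and the language $M$ of words that, for every edge, contain infinitely many values outside that edge. So it is a DBA language.

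*One copy.* Let $\mathcal E$ be a DELA for $L_G$ with $N$ states. We claim that for adjacent $A$ and $B$, the letters $A^{\mathrm f}$ and $B^{\mathrm f}$ induce different maps on the states.

Suppose they induce the same map. Consider the graph on the states whose edges read one of the words $A^{\mathrm f}B^{\mathrm s}$ and $B^{\mathrm f}A^{\mathrm s}$. Choose $q$ in a bottom SCC of this graph. There are loops at $q$ labelled $A^{\mathrm f}B^{\mathrm s}x$ and $B^{\mathrm f}A^{\mathrm s}y$, where $x$ and $y$ are concatenations of these two words. Since $q\cdot A^{\mathrm f}=q\cdot B^{\mathrm f}$, the words

$$(A^{\mathrm f}B^{\mathrm s}x\;B^{\mathrm f}A^{\mathrm s}y)^\omega\qquad\text{and}\qquad(B^{\mathrm f}B^{\mathrm s}x\;A^{\mathrm f}A^{\mathrm s}y)^\omega$$

take the same transitions from $q$. The first uses only the values $A$ and $B$ and has no clash, so it lies outside $L_G$. The second has infinitely many clashes, so it lies in $L_G$. This contradiction proves the claim.

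The induced maps therefore color $G$ properly with at most $N^N$ colors. Lovász's theorem [14] states that the Kneser graph on the $r$-element subsets of a $(2r+j)$-element set has chromatic number $j+2$. Hence $N^N>k^k$, and $N>k$.

*Many copies.* For $h\in\{1,\dots,2r+j\}$, let the tester $T_h$ store one bit, saying whether the last value contains $h$. It raises an alarm on a strict letter whose bit equals the stored bit.

A word of $L_G\setminus M$ has infinitely many clashes, and each clash causes an alarm in every tester. This gives (a).

Let $w\notin L_G$. Every sufficiently late suffix of $w$ has no clash and uses only the values of some fixed edge $\{A,B\}$. For each of the $2r$ elements $h\in A\cup B$, the bits of $A$ and $B$ differ. So on such a suffix, $T_h$ can raise an alarm only at the first letter. This gives (b), with $g=2r$ and $\tau=1$.

Lemma 6 now yields

$$\mathsf{el}(L_G^{\parallel m})=O\big(m^2(2+j/r)^m\big)=O\big((2+\varepsilon)^m\big).$$

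This proves the theorem. ∎

### A.12 Proof of Theorem 4

A finite prefix only shifts the names of the cells, so $L_n$ is prefix-independent.

For $h\in\{1,2\}$, let the tester $T_h$ watch one cell of wheel $h$. Its state is the position of that cell relative to the pointer, so it has $n$ states. When the watched cell is marked, it raises an alarm and starts watching the next cell.

If every cell of wheel $h$ is marked infinitely often, $T_h$ raises infinitely many alarms. If some cell of wheel $h$ is never marked again, $T_h$ raises at most $n-1$ further alarms. So $L_n$ is the intersection of two DBA languages, and hence a DBA language.

**Statement (1): one copy.** Let $\mathcal E$ be a DELA for $L_n$. Call $\rho_1$ and $\rho_2$ *turns*, and call a bottom SCC of the graph of turn transitions a *region*. A region *follows* wheel $h$ if the number of letters $\rho_h$ on each of its closed walks is divisible by $n$.

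In a region that follows wheel $h$, the displacement of that wheel from a base state is a well-defined function of the current state, and it takes all $n$ values. So the region has at least $n$ states. A region that follows both wheels has at least $n^2$ states by the same argument. We may therefore assume that no region follows both.

For each state $q$ in a region and each $h$, fix a path from $q$ that reads $\mu_h$ followed by turns and ends in a region. Call this path a *bridge*. In the graph whose vertices are the regions and whose edges are the bridges, choose a bottom SCC $\mathcal S$. Let $\Theta$ consist of the turn transitions in the regions of $\mathcal S$ and the transitions on their bridges.

Some run takes exactly the transitions of $\Theta$ infinitely often and marks every cell infinitely often. Indeed, inside a region we can turn any cell to the pointer and then take the matching bridge. Thus every run that takes exactly $\Theta$ infinitely often is accepting.

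By symmetry, assume some region of $\mathcal S$ does not follow wheel 1, and call all such regions *loose*. Since $n$ is prime, every state of a loose region has a closed walk of turns with any prescribed displacement of wheel 1. To obtain it, walk to a closed walk of nonzero displacement, repeat that walk a suitable number of times, and return.

Let $f$ be the number of regions of $\mathcal S$ that are not loose. Every region of $\mathcal S$ can be reached from a loose region by at most $f$ bridges, and can reach a loose region by at most $f$ bridges. So every bridge of $\mathcal S$ lies on a walk between loose regions with at most $2f+1$ bridges. Moreover, a simple path between two loose regions has at most $f+1$ bridges between consecutive loose regions.

Joining these walks and traversing the visited regions gives a run that takes exactly $\Theta$ infinitely often. After a finite prefix, this run splits into segments that each start in a loose region and contain at most $2f+1$ marks.

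Suppose $2f+1<n$, and fix a cell of wheel 1. Each segment marks fewer than $n$ cells of that wheel. Before each segment, insert a closed walk of turns that shifts these cells away from the fixed cell. The new run still takes exactly $\Theta$ infinitely often, but it marks the fixed cell only finitely often. This is a contradiction.

Hence $f\ge(n-1)/2$. These $f$ regions are disjoint and each has at least $n$ states, so $|\mathcal E|\ge n(n-1)/2$.

**Statement (2): many copies.** The two testers satisfy the hypotheses of Lemma 6 with $M=\emptyset$, $g=1$, $k=n$ and $\tau=n-1$. The resulting DBA has at most

$$2m\,2^m\,\big(m(n-1)+1\big)\,n^m\le2m^2n\,(2n)^m$$

states. ∎
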